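# What the Finite-Frequency $\mathcal H_-$ Index Guarantees in the Time Domain: Sharp Dependence on the Filter Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a residual the $\mathcal H_-$ index guarantees when the residual is not evaluated by its energy. The fault-to-residual map is a stable discrete-time system of order $n$ in steady state, and the fault spectrum lies in the bands on which the index is imposed. For bounded faults whose magnitude stays above $\underline f$, the mean magnitude of the noise-free residual over a long enough window is at least $c\underline f/\sqrt n$ times the index, with $c$ an absolute constant. The loss $\sqrt n$ occurs on every band of positive width. The required window is logarithmic in the dynamic range of the fault, with a filter-dependent constant, and the logarithm cannot be removed. These results refute and replace a recent certificate for the fault detection rate. The main tool is a Fefferman–Stein inequality for rational matrix functions with a constant linear in the order. It also gives the worst ratio between the $\ell_p$ gain and the $\mathcal H_\infty$ norm at order $n$: up to absolute constants, this ratio is $(n\min\{n,p^*\})^{|1/2-1/p|}$ for all $1\le p\le\infty$, where $p^*=\max\{p,p/(p-1)\}$.

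## 1. Introduction

A model-based fault detector is usually designed in the frequency domain and operated in the time domain. The design secures a worst-case fault sensitivity, the $\mathcal H_-$ index. In operation, an alarm is raised when some average of the residual crosses a threshold. A guarantee of detection has to connect the two.

Dong, Pan, Pequito and Mohajerin Esfahani [1] propose such a connection. They consider faults that have their spectrum in given bands and whose magnitude is at least $\underline f$ at every sample, and they evaluate the residual by its mean magnitude. Their bound on the fault detection rate (FDR) uses the claim that this mean is at least $\underline f$ times the index. However, the index ignores phase, and phase can compress a steady fault into rare spikes. The question studied here is how much the index actually guarantees.

**Fault sensitivity:** The $\mathcal H_-$ index and its finite-frequency version were developed in [2, 3, 4]; see [5] for residual evaluation. Recent work treats the limitations of energy-based sensitivity metrics [6] and finite-memory detectors for Gaussian systems [7]. To our knowledge, the worst-case loss in passing from the index to other signal norms has not been determined.

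**Gains of finite-order systems:** Boyd and Doyle [8] proved that the peak gain of an order-$n$ system is at most $2n+1$ times its $\mathcal H_\infty$ norm. Interpolation then gives the factor $(2n+1)^{|1-2/p|}$ on $\ell_p$.

A scalar rational function of order $n$ that is bounded by one on the unit circle has variation at most $2\pi n$ there [9]. Through this fact, the better exponent $|1/2-1/p|$ at fixed $p$ is within reach of multi-frequency multiplier theory [10, 11, 12], and no novelty is claimed for that exponent alone. Bounded variation cannot give the sharp dependence on $p$ or the endpoint estimates proved here (Remark 4.5). In particular, the known inequalities of Fefferman–Stein type [13] for singular integrals and multipliers of bounded variation need an enlarged maximal function [14, 15].

**Main contributions:** All lower bounds on the residual below hold in steady state, for any number of bands, faults and residuals.

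- **Sharp residual level.** For bounded persistent faults and long enough windows, the mean magnitude of the residual loses at most a factor of order $\sqrt n$ (Theorem 3.1). On every band of positive width, this factor and the logarithm in the window length are both necessary (Theorem 3.2).
- **A valid detection certificate.** The FDR bound of [1, Theorem 3.6] fails for filters that meet its design constraints (Remark 3.4). Corollary 3.3 replaces it for bounded faults.
- **A weighted inequality.** Rational matrix functions without poles on the circle satisfy a weighted energy inequality with the ordinary maximal function and a constant linear in the order (Theorem 4.1).
- **All $\ell_p$ norms.** The worst-case $\ell_p$ gain and $\ell_p$ fault sensitivity are determined up to constants independent of both $n$ and $p$ (Theorems 4.3 and 4.4).

Section 2 states the problems, and Sections 3 and 4 answer them. Section 5 contains the proofs, Section 6 gives a closed-form example, and Section 7 concludes.

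**Notation.** Signals are indexed by $\mathbb Z$. The Euclidean and spectral norms are written $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\|u\|_p$ is the $\ell_p$ norm of $k\mapsto|u(k)|$.

A matrix function $H(z)=\sum_{k\in\mathbb Z}h_kz^{-k}$ with $\sum|h_k|<\infty$ acts by $H[u]=h*u$. Its adjoint is $H^\sim(z)=H(1/\bar z)^*$, its maximum on the unit circle is $\|H\|_{\mathcal L_\infty}$, and its $\ell_p$ gain is $\|H\|_{p\to p}$. *Order* means McMillan degree, counting poles at infinity, and always $n\ge1$. *Stable* means proper with all poles in $|z|<1$.

For $w\ge0$, the maximal function $\mathcal Mw(k)$ is the supremum of the averages of $w$ over intervals containing $k$. We use the classical bound
$$\#\{\mathcal Mw>\lambda\}\le 2\|w\|_1/\lambda. \tag{1}$$
The letters $c,C$ denote positive absolute constants, and $C_\Theta$ denotes a constant depending only on the bands.

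## 2. Model Description and Problem Statement

Consider a linear plant and a residual generator that decouples the state, the control input and the disturbance, as in [1]. In steady state the residual is
$$r=\mathbb T[f]+\mathbb T_\omega[\omega],$$
where $f$ is the fault and $\omega$ is the noise. Let $\bar\Theta$ be a finite union of closed frequency intervals, possibly the whole circle. Since the systems are real, we take $\bar\Theta=-\bar\Theta$.

**Definition 2.1** (Frequency content). The class $\mathcal F(\bar\Theta)$ consists of the bounded real signals $f$ such that $\varphi[f]=0$ for every scalar $\varphi$ that has summable coefficients and vanishes near $\bar\Theta$.

This class contains all sums of sinusoids with frequencies in $\bar\Theta$. Restricting to integrable spectra would force $f(k)\to0$ and leave no persistent faults.

**Assumption 2.2** (Sensitivity). The system $\mathbb T$ is real, stable and of order at most $n$. For some $\eta_2>0$,
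$$|\mathbb T(e^{j\theta})v|^2\ge\eta_2|v|^2\qquad\text{for all }\theta\in\bar\Theta\text{ and all }v .$$

This is the $\mathcal H_-$ constraint of [1], where one may take $n=n_r(d_N+1)$, the dimension of the filter state.

### 2.1. Problem 1: Persistent faults

For a window $W$ of $\mathcal T$ consecutive samples, put
$$J_p(r)=\Big(\frac1{\mathcal T}\sum_{k\in W}|r(k)|^p\Big)^{1/p}.$$
Up to the convention for the window length, $J_1$ is the evaluation function of [1].

**Problem 1** (Guaranteed residual level). *Under Assumption 2.2, how small can $J_p(\mathbb T[f])$ be for $f\in\mathcal F(\bar\Theta)$ with $|f(k)|\ge\underline f$?*

### 2.2. Problem 2: General faults

For intermittent faults, it is natural to measure the fault and the residual in the same norm.

**Problem 2** (Sensitivity in $\ell_p$). *Under Assumption 2.2, how small can $\|\mathbb T[f]\|_p/\|f\|_p$ be for nonzero $f\in\mathcal F(\bar\Theta)\cap\ell_p$?*

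## 3. Persistent Faults: Residual Level and Detection Rate

**Theorem 3.1** (Guaranteed residual level). *There is an absolute constant $c_0>0$ with the following property. Under Assumption 2.2 there is a number $\tau_0$, depending only on $\mathbb T/\sqrt{\eta_2}$, such that*
$$J_p(\mathbb T[f])\ \ge\ c_0\,n^{1/2-1/p}\sqrt{\eta_2}\;\underline f\qquad(1\le p\le2) \tag{2}$$
*whenever $f\in\mathcal F(\bar\Theta)$, $\|f\|_\infty\le\bar f$, $|f(k)|\ge\underline f>0$ on $W$, and*
$$\mathcal T\ge\tau_0\ln(2\bar f/\underline f). \tag{3}$$

*Proof.* See Section 5.2. ∎

Neither the power of $n$ in (2) nor the logarithm in (3) can be improved, however narrow the bands are.

**Theorem 3.2** (Sharpness on every band). *Suppose that $\bar\Theta$ has nonempty interior.*

*(i) For every $n$ there are a real scalar stable all-pass filter $B$ of order at most $n$ and a periodic $f\in\mathcal F(\bar\Theta)$ such that $1\le|f(k)|\le C_\Theta$ for all $k$, and*
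$$J_p(B[f])\le C_\Theta\,n^{1/2-1/p}$$
*for all $1\le p\le2$ and all windows of length $\mathcal T\ge n$.*

*(ii) Let $\mathbb T(z)=2+z^{-1}$, which satisfies Assumption 2.2 with $n=\eta_2=1$. For every window $W$ there is a periodic $f\in\mathcal F(\bar\Theta)$ such that $1\le|f(k)|\le C_\Theta^{\mathcal T}$ for all $k$, and $\mathbb T[f]=0$ on $W$.*

*Proof.* See Section 5.3. ∎

The loss in (i) is not tied to a special plant. Appending $B$ to any residual generator changes neither its $\mathcal H_-$ index nor its $\mathcal H_2$ noise gain. By Minkowski's inequality, its response to $fv$, for a unit vector $v$, obeys the bound in (i) multiplied by the $\ell_1$ norm of the impulse response of $\mathbb T$.

**Corollary 3.3** (Detection certificate). *In the setting of Theorem 3.1, let $J_{th}$ be any threshold with $\Pr\{J_p(\mathbb T_\omega[\omega])>J_{th}\}\le\varepsilon_1$. If*
$$\underline f>\frac{2\,n^{1/p-1/2}J_{th}}{c_0\sqrt{\eta_2}},$$
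*then $\Pr\{J_p(r)>J_{th}\}\ge1-\varepsilon_1$.*

*Proof.* Combine (2) with $J_p(r)\ge J_p(\mathbb T[f])-J_p(\mathbb T_\omega[\omega])$. ∎

Thus the root mean square $J_2$ needs no order-dependent margin, while the mean magnitude $J_1$ does.

**Remark 3.4** (The FDR bound of [1]). The proof of [1, Theorem 3.6] uses $J_1(\mathbb T[f])\ge\sqrt{\eta_2}\,\underline f$, which Theorem 3.2 disproves. The FDR bound itself also does not follow from the design constraints, even for long windows.

To see this, take $y=f+\omega$ with standard Gaussian white noise, and let $r=B[y]$ with $n\ge16C_\Theta^2$. Add a delay if strict properness is required. Both design indices equal one, and the threshold of [1] is $J_{th}=\sqrt{2\ln(2\mathcal T/\varepsilon_1)}$. Multiply the fault in (i) by $2J_{th}$. The asserted FDR is then at least $1-\varepsilon_1$. But the fault contributes at most $J_{th}/2$ to $J_1$, so by Markov's inequality the alarm probability is at most $2/J_{th}$. This tends to zero as $\mathcal T\to\infty$. The false alarm bound of [1] is not affected.

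## 4. General Faults: Weighted Estimate and Sharp Gains

The results of this section allow poles on both sides of the circle. This matters because bounded left inverses of $\mathbb T$ are generally noncausal.

**Theorem 4.1** (Weighted energy inequality). *Let $H$ be a rational matrix function of order at most $n$ without poles on the unit circle. For all bounded $w\ge0$ and all bounded $u$,*
$$\sum_k w(k)\,|H[u](k)|^2\le C\,n\,\|H\|_{\mathcal L_\infty}^2\sum_k\mathcal Mw(k)\,|u(k)|^2. \tag{4}$$

*Proof.* See Section 5.1. ∎

The delay $z^{-n}$, with unit impulses for $u$ and $w$, shows that the factor $n$ is needed.

**Corollary 4.2** (Sorted output samples). *For $H$ as in Theorem 4.1 and $u\in\ell_1$, let $y_1\ge y_2\ge\cdots$ be the decreasing rearrangement of $|H[u]|$. Then*
$$\sum_{i\ge1}i\,y_i^2\le C\,n\,\|H\|_{\mathcal L_\infty}^2\|u\|_1^2. \tag{5}$$

*Proof.* See Section 5.2. ∎

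The left side is the squared quasi-norm of the Lorentz space $\ell_{1,2}$, whose continuous analogue appears in endpoint multiplier theory [16]. For the next two results, define
$$\Gamma_p(n)=\big(n\min\{n,p^*\}\big)^{|1/2-1/p|},\qquad p^*=\max\{p,\,p/(p-1)\}.$$

**Theorem 4.3** (Sharp $\ell_p$ gain). *For $H$ as in Theorem 4.1 and $1\le p\le\infty$,*
$$\|H\|_{p\to p}\le C\,\Gamma_p(n)\,\|H\|_{\mathcal L_\infty}.$$
*Conversely, for every $n$ and $p$ there is a real scalar stable $H$ of order at most $n$ with $\|H\|_{\mathcal L_\infty}\le1$ and $\|H\|_{p\to p}\ge c\,\Gamma_p(n)$.*

**Theorem 4.4** (Sharp $\ell_p$ sensitivity). *Under Assumption 2.2, for $1\le p\le\infty$ and $f\in\mathcal F(\bar\Theta)\cap\ell_p$,*
$$\|\mathbb T[f]\|_p\ge\frac{c\sqrt{\eta_2}}{\Gamma_p(n)}\,\|f\|_p .$$
*If $\bar\Theta$ has nonempty interior, then for every $n$ and $p$ there are a scalar minimum-phase $\mathbb T$ satisfying Assumption 2.2 with $\eta_2=1$, and a nonzero $f\in\mathcal F(\bar\Theta)\cap\ell_p$, such that $\|\mathbb T[f]\|_p\le C_\Theta\|f\|_p/\Gamma_p(n)$.*

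*Proof of both theorems.* The inequalities are proved in Section 5.2 and the converses in Section 5.3. ∎

For $\ln n\le p^*\le n$, the worst-case gain is of order $\sqrt{np^*}$. The linear growth in [8] is therefore reached only when $p^*$ is at least of order $n$.

**Remark 4.5** (Bounded variation is not enough). The kernel $h_k=1/k$, $k\neq0$, has a symbol of bounded variation. It violates (4) for every constant, as one sees from $w=1_{\{0\}}$ and $u=1_{[1,N]}$. It also violates (5), and its $\ell_p$ gain grows like $p^*$ rather than $\sqrt{p^*}$.

## 5. Technical Proofs of Main Results

### 5.1. Proof of the weighted inequality

Let $H$ be as in Theorem 4.1, with $\|H\|_{\mathcal L_\infty}\le1$. Separating the poles inside and outside the circle gives minimal realizations
$$h_{\pm k}=C_\pm A_\pm^{k-1}B_\pm\qquad(k\ge1).$$
The matrices $A_\pm$ are Schur stable, and their sizes $n_\pm$ satisfy $n_++n_-\le n$. Choose coordinates in which the observability Gramians are identities, so that $A_\pm^*A_\pm+C_\pm^*C_\pm=I$.

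Let $v$ be supported on $k<0$, and put $x=\sum_{s<0}A_+^{-s-1}B_+v(s)$. Then $H[v](k)=C_+A_+^kx$ for $k\ge0$, and hence
$$|x|^2=\sum_{k\ge0}|H[v](k)|^2\le\|v\|_2^2. \tag{6}$$
The time-reversed statement holds for $A_-$. Thus both controllability Gramians are at most $I$. For either sign,
$$\sum_{k\ge0}|C_\pm A_\pm^kB_\pm|\le\sum_{i\ge0}\|C_\pm A_\pm^i\|_F\big(\|A_\pm^iB_\pm\|_F+\|A_\pm^{i+1}B_\pm\|_F\big)\le2n_\pm .$$
This recovers the bound of [8] in the form
$$\sum_k|h_k|\le2n+1. \tag{7}$$

Define
$$\nu(k)=\|A_+^k\|_F^2+\|A_-^k\|_F^2 .$$
This function is nonincreasing and takes values in $[0,n]$. It measures how many modes survive for $k$ steps.

The next lemma uses the idea of Borwein and Erdélyi [17] of averaging the diagonal of a reproducing kernel and then shifting. Their inequality also underlies [11]. The kernel is regularized, as for ridge leverage scores [18]. The new point is that the order $n$ is replaced by a decrement of $\nu$, and such decrements can be summed over time scales.

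**Lemma 5.1** (Local estimate). *Let $L,m\ge1$ be integers, and let $v\in\ell_2$ vanish on $\{s:|s-t|<2L\}$. Then*
$$|H[v](t)|^2\le\frac{\nu(L)-\nu(3L(m+1))}{L}\Big(\sum_{|s-t|<2L}|H[v](s)|^2+\frac{\|v\|_2^2}{m}\Big).$$

*Proof.* On the interval $0\le k<3L$, define
$$(O_+x)(k)=C_+A_+^kx,\qquad (O_-x)(k)=C_-A_-^{3L-1-k}x .$$
Put $O=[O_+\ \ O_-]$, $G_\pm=O_\pm O_\pm^*$ and $G=OO^*=G_++G_-$. Since
$$O_\pm^*O_\pm=I-(A_\pm^{3L})^*A_\pm^{3L},$$
we have $0\preceq G_\pm\preceq I$. Let $\phi(x)=(m+1)x/(mx+1)$, and note that $\phi(x)\ge x$ on $[0,1]$. From $(mG+I)^{-1}\preceq(mG_\pm+I)^{-1}$ we obtain
$$\phi(G)\succeq\phi(G_\pm)\succeq G_\pm,\qquad \operatorname{tr}\phi(G)\le\operatorname{tr}\phi(G_+)+\operatorname{tr}\phi(G_-).$$
Let $P_+,P_0,P_-$ be the projections onto the first, middle and last third of the interval. It follows that
$$\operatorname{tr}P_0\phi(G)\le\sum_\pm\big(\operatorname{tr}\phi(G_\pm)-\operatorname{tr}P_\pm G_\pm\big). \tag{8}$$

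Here $\operatorname{tr}P_\pm G_\pm=n_\pm-\|A_\pm^L\|_F^2$. To bound the other trace, let $s_i\in[0,1]$ be the squared singular values of $A_\pm^{3L}$. Since $s^m\le e^{-m(1-s)}$,
$$1-\phi(1-s)=\frac{s}{1+m(1-s)}\ge s^{m+1}.$$
Hölder's inequality for Schatten norms gives $\sum_is_i^{m+1}\ge\|A_\pm^{3L(m+1)}\|_F^2$. Therefore
$$\operatorname{tr}\phi(G_\pm)=\sum_i\phi(1-s_i)\le n_\pm-\|A_\pm^{3L(m+1)}\|_F^2 .$$
So (8) is at most $\mu:=\nu(L)-\nu(3L(m+1))$. Consequently there is $k_0\in[L,2L)$ at which the diagonal block of $\phi(G)$ has trace at most $\mu/L$.

Let $Q=O^*O+I/m$. Then $OQ^{-1}O^*=G(G+I/m)^{-1}\preceq\phi(G)$. Writing $Ox=OQ^{-1/2}\,Q^{1/2}x$ gives, for every $x$,
$$|(Ox)(k_0)|^2\le\frac\mu L\Big(\|Ox\|_2^2+\frac{|x|^2}m\Big).$$

By time invariance we may assume $t=k_0$. Then $[0,3L)$ lies in $\{s:|s-t|<2L\}$, so $v$ vanishes on it. On this interval $H[v]=Ox$, where $x=(x_+,x_-)$ is generated by the parts of $v$ to the left and to the right. By (6), $|x|\le\|v\|_2$, and the lemma follows. ∎

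**Proof of Theorem 4.1.** By truncation and Fatou's lemma, we may assume that $u$ and $w\ne0$ have finite support. Then $\mathcal Mw$ is positive everywhere and tends to zero at infinity.

*Step 1: intervals adapted to the weight.* For $i,t\in\mathbb Z$, put
$$\delta_i(t)=\max\Big\{1,\ \tfrac18\operatorname{dist}\big(t,\{\mathcal Mw<2^i\}\big)\Big\}.$$
Let $L_i(t)$ be the largest power of two not exceeding $\delta_i(t)$. Let $I_i(t)$ be the union of five consecutive dyadic intervals of length $L_i(t)$, the middle one containing $t$. Then
$$\{s:|s-t|\le2L_i(t)\}\subset I_i(t)\subset\{s:|s-t|<3L_i(t)\}.$$
Hence $I_{i+1}(t)\subset I_i(t)$. These intervals exhaust $\mathbb Z$ as $i\to-\infty$, and they equal $[t-2,t+2]$ for large $i$. We need two facts.

(a) For all $i$ and $s$, $\displaystyle\sum_{t:\,s\in I_i(t)}\frac{w(t)}{L_i(t)}\le51\cdot2^i$.

(b) Let $\mathcal I_i$ be the set of distinct intervals $I_i(t)$ with $L_i(t)\ge2$. They lie in $\{\mathcal Mw\ge2^i\}$, and no point belongs to more than 15 of them.

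To prove these, note that $\delta_i$ is $\frac18$-Lipschitz. So $s\in I_i(t)$ implies $|\delta_i(s)-\delta_i(t)|\le\delta_i(t)/2$, and therefore
$$\delta_i(s)/3<L_i(t)\le2\delta_i(s),\qquad |t-s|\le8\delta_i(s).$$
The interval $\{t:|t-s|\le8\delta_i(s)\}$ has at most $17\delta_i(s)$ points and contains a point where $\mathcal Mw<2^i$. Its total weight is thus at most $17\delta_i(s)2^i$, which gives (a).

For given $s$ there are at most three possible values of $L_i(t)$, and five intervals for each value. Moreover, if $L_i(t)\ge2$, then $3L_i(t)$ is less than the distance from $t$ to $\{\mathcal Mw<2^i\}$. This gives (b).

*Step 2: a pointwise estimate.* Fix $t$, drop it from the notation for $L_i$ and $I_i$, and let $\mathcal A(t)=\{i:L_i>L_{i+1}\}$. Then
$$H[u](t)=H[u1_{[t-2,t+2]}](t)+\sum_{i\in\mathcal A(t)}z_i,\qquad z_i=H[u1_{I_i\setminus I_{i+1}}](t).$$
Apply Lemma 5.1 with $L=L_{i+1}$ and $m=L_i/L_{i+1}$, and use $\|H[u1_{I_{i+1}}]\|_2\le\|u1_{I_{i+1}}\|_2$. This yields $|z_i|^2\le\mu_i\,e_i(t)$, where $\mu_i=\nu(L_{i+1})-\nu(8L_i)$ and
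$$e_i(t)=\frac2{L_{i+1}}\sum_{s\in I_{i+1}}\big(|H[u1_{I_i}](s)|^2+|u(s)|^2\big)+\frac1{L_i}\sum_{s\in I_i}|u(s)|^2 .$$
The differences $\nu(L_{i+1})-\nu(L_i)$ sum to at most $n$. The $L_i$ with $i\in\mathcal A(t)$ are distinct powers of two, so the differences $\nu(L_i)-\nu(8L_i)$ sum to at most $3n$. Thus $\sum\mu_i\le4n$, and the Cauchy–Schwarz inequality gives
$$|H[u](t)|^2\le2\sum_{|s-t|\le2}|u(s)|^2+8n\sum_{i\in\mathcal A(t)}e_i(t). \tag{9}$$

*Step 3: summation.* Fix $i$ and group the points $t$ with $i\in\mathcal A(t)$ according to the interval $I_i(t)\in\mathcal I_i$. Use (a) at the levels $i$ and $i+1$, and then (b):
$$\sum_{t:\,i\in\mathcal A(t)}w(t)e_i(t)\le C2^i\sum_{I\in\mathcal I_i}\big(\|H[u1_I]\|_2^2+\|u1_I\|_2^2\big)\le C2^i\sum_{s:\,\mathcal Mw(s)\ge2^i}|u(s)|^2 .$$
The sum over $i$ is at most $C\sum\mathcal Mw\,|u|^2$. The first term of (9), summed against $w$, is at most $10\sum\mathcal Mw\,|u|^2$. This proves (4). ∎

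### 5.2. Proofs of the guarantees

For $H$ with summable coefficients, let $[H]$ be the least $a\ge0$ such that
$$\sum w\,|H[u]|^2\le a^2\sum\mathcal Mw\,|u|^2$$
holds for all bounded $w\ge0$ and $u$, and also holds with $H^\sim$ in place of $H$. Define the norm
$$\|H\|_{(n)}=\max\Big\{\|H\|_{\mathcal L_\infty},\ \frac{[H]}{\sqrt n},\ \frac1n\sum_k|h_k|\Big\}.$$
By Fatou's lemma, it obeys the triangle inequality for infinite series. By Theorem 4.1 and (7), a rational $H$ of order at most $dn$, with $d\ge1$ and no poles on the circle, satisfies
$$\|H\|_{(n)}\le Cd\,\|H\|_{\mathcal L_\infty}. \tag{10}$$
Corollary 4.2 and the upper bound in Theorem 4.3 therefore follow from parts (i) and (iii) of the next lemma.

**Lemma 5.2** (Unweighted consequences). *Suppose that $\|H\|_{(n)}\le1$. Then:*

*(i) the decreasing rearrangement of $|H[u]|$ satisfies $\sum_i i\,y_i^2\le2n\|u\|_1^2$;*

*(ii) $\#\{|H[u]|\ge\lambda\}\le8n^{1-p/2}\lambda^{-p}\|u\|_p^p$ for $1\le p\le2$ and $\lambda>0$;*

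*(iii) $\|H\|_{p\to p}\le C\,\Gamma_p(n)$ for $1\le p\le\infty$.*

*Proof.* (i) Let $u\neq0$, $w=|u|$ and $y=H[u]$. For a finite set $F$, put $v=1_F\,y/\mathcal Mw$ and $\Sigma=\sum_F|y|^2/\mathcal Mw$. Then
$$\Sigma=\langle u,H^\sim[v]\rangle\le\|u\|_1^{1/2}\Big(\sum w\,|H^\sim[v]|^2\Big)^{1/2}\le(n\|u\|_1\Sigma)^{1/2}.$$
Hence $\sum|y|^2/\mathcal Mw\le n\|u\|_1$. Enumerate $\mathbb Z$ as $k_1,k_2,\dots$ in decreasing order of $\mathcal Mw$. By (1), $\mathcal Mw(k_i)\le2\|u\|_1/i$, so $\sum i\,|y(k_i)|^2\le2n\|u\|_1^2$. Sorting $|y|$ in decreasing order can only reduce this sum.

(ii) Part (i) gives $\#\{|H[u]|\ge\lambda\}\le2\sqrt n\,\|u\|_1/\lambda$. Write $u=u'+u''$, where $u'$ keeps the samples with $|u|\le\sqrt n\,\lambda$. Then
$$\#\{|H[u]|\ge\lambda\}\le\frac{4\|u'\|_2^2}{\lambda^2}+\frac{4\sqrt n\,\|u''\|_1}{\lambda}\le8n^{1-p/2}\lambda^{-p}\|u\|_p^p .$$

(iii) By duality it suffices to treat $p>2$. The Riesz–Thorin theorem gives the bound $n^{1-2/p}$, which settles the case $p\ge n$.

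For $2<p<\infty$, put $s=p/(p-2)$ and $\sigma=(s+1)/2$. Then $\sigma/(\sigma-1)=p-1$. Let $w\ge0$ have finite support, and set
$$E_\tau=\{w>\tau\},\qquad V_\tau=\min\{1,\,n\mathcal M1_{E_\tau}\},\qquad V=\int_0^\infty V_\tau\,d\tau .$$
Apply the $\ell_2$ bound to the part of $u$ on $\{V_\tau=1\}$, and the weighted bound to the rest. This gives $\sum_{E_\tau}|H[u]|^2\le2\sum V_\tau|u|^2$. Integrating in $\tau$,
$$\sum w\,|H[u]|^2\le2\sum V|u|^2\le2\|V\|_s\|u\|_p^2. \tag{11}$$

At a point where $V>0$, the bound $V_\tau\le1$ and Hölder's inequality give
$$\frac V2\le\int_{V/2}^\infty V_\tau\,d\tau\le\Big(\int_0^\infty\tau^{s-1}V_\tau^\sigma\,d\tau\Big)^{1/\sigma}\Big(\int_{V/2}^\infty\tau^{-2}\,d\tau\Big)^{1-1/\sigma}.$$
That is, $(V/2)^s\le\int_0^\infty\tau^{s-1}V_\tau^\sigma\,d\tau$. By (1),
$$\sum_kV_\tau(k)^\sigma\le\int_0^1\sigma\lambda^{\sigma-1}\,\frac{2n\,\#E_\tau}{\lambda}\,d\lambda=2n(p-1)\,\#E_\tau .$$
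Therefore $\|V\|_s\le2(2np)^{1/s}\|w\|_s$. Taking the supremum in (11) over $\|w\|_s\le1$ gives $\|H\|_{p\to p}\le2(2np)^{1/2-1/p}$. ∎

It remains to invert $\mathbb T$ on the bands, although $\mathbb T$ may be singular elsewhere.

**Lemma 5.3** (Local left inverse). *Let Assumption 2.2 hold with $\eta_2=1$. There is $\tau_1$, depending only on $\mathbb T$, with the following property. For every $\epsilon\in(0,\frac12]$ there are $K$ with $\|K\|_{(n)}\le C$ and an integer $\tau\le\tau_1\ln(1/\epsilon)$ such that*
$$\big|f(k)-K\big[1_W\mathbb T[f]\big](k)\big|\le\epsilon\|f\|_\infty$$
*for all $f\in\mathcal F(\bar\Theta)$, all $k$, and all sets $W\supset[k-\tau,k+\tau]$.*

*Proof.* Put $U=(I+\mathbb T^\sim\mathbb T)^{-1}$, which has order at most $2n$. On the circle,
$$0\prec U\preceq I,\qquad |U\mathbb T^\sim|\le\tfrac12,\qquad U\mathbb T^\sim\mathbb T=I-U,$$
and $U\preceq I/2$ on $\bar\Theta$.

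Expand a smooth function $\psi$ on $[0,1]$ in Chebyshev polynomials of $2x-1$. The $i$th coefficient is at most $C(1+i)^{-3}\|\psi\|_{C^3}$. The $i$th polynomial, evaluated at $2U-I$, has order at most $2ni$ and norm at most one on the circle. By (10),
$$\|\psi(U)\|_{(n)}+\|\psi(U)U\mathbb T^\sim\|_{(n)}\le C\|\psi\|_{C^3}. \tag{12}$$

Fix a smooth $\chi$ with $\chi=0$ on $[0,0.9]$ and $\chi(1)=1$. Let $\chi_D$ be its Bernstein polynomial of degree $D\ge4$. Then $\chi_D(1)=1$ and
$$\chi_D^{(i)}(x)=\frac{D!}{(D-i)!}\sum_l\Delta_{1/D}^i\chi(l/D)\binom{D-i}{l}x^l(1-x)^{D-i-l},$$
where $\Delta_{1/D}$ is the forward difference with step $1/D$. This shows that $\|\chi_D\|_{C^4}\le C$. Only the terms with $l>0.9D-i$ contribute, so Hoeffding's inequality also gives $\|\chi_D\|_{C^3[0,0.8]}\le Ce^{-cD}$. Define
$$\psi_D(x)=\frac{1-\chi_D(x)}{1-x}=\int_0^1\chi_D'\big(x+t(1-x)\big)\,dt,\qquad K=\psi_D(U)U\mathbb T^\sim .$$
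Then $\|K\|_{(n)}\le C$ by (12), and $I-K\mathbb T=\chi_D(U)$.

Fix a smooth $\zeta$ equal to 1 on $[0,0.7]$ and to 0 on $[0.8,1]$. The function $((1-\zeta)\chi_D)(U)$ has summable coefficients and vanishes near $\bar\Theta$, so it annihilates $f$. Applying (12) to $\zeta\chi_D$ gives
$$\|f-K\mathbb T[f]\|_\infty\le Cne^{-cD}\|f\|_\infty .$$

Finally, $U$ and $U\mathbb T^\sim$ are analytic on some closed annulus $e^{-b}\le|z|\le e^b$. The polynomial $\psi_D$ has degree less than $D$ and bounded Chebyshev coefficients, so $|K(z)|\le b_1^D$ there. By Cauchy's estimate, the $l$th coefficient of $K$ is at most $b_1^De^{-b|l|}$. Discarding the samples of $\mathbb T[f]$ outside $W$ thus changes the value at $k$ by at most $b_2b_1^De^{-b\tau}\|f\|_\infty$. The constants $b,b_1,b_2$ depend only on $\mathbb T$. Choose first $D$ and then $\tau$, both of order $\ln(1/\epsilon)$, so that each of the two errors is at most $\epsilon\|f\|_\infty/2$. ∎

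**Proof of Theorem 3.1.** Normalize $\eta_2=1$. Apply Lemma 5.3 with $\epsilon=\underline f/(2\bar f)$, and set $\tau_0=4\tau_1$. By (3), at least $\mathcal T-2\tau\ge\mathcal T/2$ points $k$ satisfy $[k-\tau,k+\tau]\subset W$. At each of them, $|K[1_W\mathbb T[f]](k)|\ge\underline f/2$. Lemma 5.2(ii) gives
$$\mathcal T/2\le8n^{1-p/2}(C/\underline f)^p\;\mathcal T\,J_p(\mathbb T[f])^p,$$
which is (2). ∎

**Proof of the inequality in Theorem 4.4.** Normalize $\eta_2=1$ and take $W=\mathbb Z$ in Lemma 5.3. By Lemma 5.2(iii), $\|K\mathbb T[f]\|_p\le C\,\Gamma_p(n)\|\mathbb T[f]\|_p$. As $\epsilon\to0$, the signals $K\mathbb T[f]$ converge uniformly to $f$. Hence the same bound holds for $\|f\|_p$. ∎

### 5.3. Proofs of sharpness

**Proof of the converse in Theorem 4.3.** A scalar convolution has the same gain for conjugate exponents, so assume $p\le2$ and put $\vartheta=1/p-1/2$. For $n<3$, take $H=1$. Otherwise let $L=\lfloor\min\{p^*,n/3\}\rfloor$, and let $N$ be the largest power of two with $3LN\le n$. Consider the following alternating sum with widely separated poles, a standard way to obtain a large peak gain (compare [8]):
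$$Z(z)=\sum_{i=1}^{2L}\frac{(-1)^i}{1+x_i(1-z^{-1})},\qquad x_i=100^i .$$

On the circle, $\rho=1-z^{-1}$ has nonnegative real part. Pairing consecutive terms gives
$$|Z|\le\int_0^\infty\frac{|\rho|\,dx}{|1+x\rho|^2}\le\int_0^\infty\frac{|\rho|\,dx}{1+x^2|\rho|^2}\le\frac\pi2 .$$

Up to sign, the impulse response of the $i$th term is the geometric distribution with mean $x_i$. It has mass at most $0.1$ on $[0,x_i/10)$, and by Markov's inequality at most $0.1$ on $[10x_i,\infty)$. The intervals $[x_i/10,10x_i)$ are disjoint. Hence the impulse response $h$ of $Z$ satisfies
$$\sum_{0\le k<10^{4L+1}}|h_k|\ge2L(0.8-0.2)\ge L .$$
Hölder's inequality gives $\|h\|_p\ge10^{-(4L+1)/p^*}L\ge10^{-5}L$.

Let $R_N$ be a Rudin–Shapiro polynomial [19]. It has degree $N-1$, coefficients $\pm1$, and modulus at most $\sqrt{2N}$ on the circle. Put
$$H(z)=\frac{2}{\pi\sqrt{2N}}\,Z(z^N)\,R_N(z^{-1}).$$
This system is stable, has order at most $2LN+N\le n$, and satisfies $\|H\|_{\mathcal L_\infty}\le1$. Its impulse response consists of $N$ interleaved copies of $\pm h$, multiplied by the prefactor. Since $N\ge n/(6L)$ and $\vartheta\le\frac12$,
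$$\|H\|_{p\to p}\ge cLN^{\vartheta}\ge cL^{1-\vartheta}n^\vartheta\ge c(Ln)^\vartheta\ge c\,\Gamma_p(n).\qquad∎$$

From now on, $\bar\Theta$ has nonempty interior. Choose $\theta_0\in(2\pi/R)\mathbb Z$ with $R$ odd, and $\beta\in(0,\pi)$, such that $[\theta_0-\beta,\theta_0+\beta]\subset\bar\Theta$. The sequence $\cos\theta_0k$ has period $R$ and never vanishes.

**Lemma 5.4** (Transfer to a band). *There are an integer $P\geq1$ and a real $g\in\ell_1$, depending only on $\bar\Theta$, such that $Sa(k)=\sum_ia(i)g(k-iP)$ has the following properties for bounded real $a$:*

*(i) $Sa\in\mathcal F(\bar\Theta)$, and $H(z^P)[Sa]=S(H[a])$ for every real scalar stable $H$;*

*(ii) $\|a\|_p\le\|Sa\|_p\le\|g\|_1\|a\|_p$ for $a\in\ell_p$ and $1\le p\le\infty$;*

*(iii) if $a$ takes values in $\{\pm1\}$, then $1\le|Sa(k)|\le\|g\|_1$ for all $k$.*

*Proof.* Let $\gamma(x)=\cos^4(\pi x/2)$ for $|x|\le1$, and $\gamma(x)=0$ otherwise. Let $P$ be a large odd multiple of $R$, and put $\gamma_P(k)=\gamma(k/P)$. For $|k|<P/2$,
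$$\gamma_P(k)-\sum_{i\ne0}\gamma_P(k+iP)=\cos(\pi k/P)\ge1/P .$$

Fix a smooth real even function $\xi(\theta)$ that is supported in $[-\beta,\beta]$ and equals 1 near 0. Put $g_0=\xi[\gamma_P]$. The function $(1-\xi)/(1-e^{-j\theta})^3$ is smooth, so it has summable coefficients. Since $\gamma\in C^3$, the third difference of $\gamma_P$ has $\ell_1$ norm $O(P^{-2})$. Hence $\|g_0-\gamma_P\|_1\le C_\Theta P^{-2}$. Fix $P$ so that this is less than $1/P$.

Let $g(k)$ be a large multiple of $g_0(k)\cos\theta_0k$. Its Fourier transform is supported in $\bar\Theta$, which gives (i). The cosine is a nonzero constant on each residue class modulo $P$, so the multiple can be chosen to make
$$|g(k)|-\sum_{i\neq0}|g(k+iP)|\ge1\qquad(|k|<P/2).$$
The sequence $i\mapsto Sa(k+iP)$ is the convolution of $a$ with $i\mapsto g(k+iP)$. Parts (ii) and (iii) now follow from the triangle inequality. ∎

**Proof of the converse in Theorem 4.4.** For $n<P$, take $\mathbb T=1$ and $f=g$. Otherwise take $H$ from the converse in Theorem 4.3, of order at most $\lfloor n/P\rfloor$, and put $T_0=3/(2+H)$. This system is stable and minimum phase, and $1\le|T_0|\le3$ on the circle. Moreover,
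$$\|T_0^{-1}\|_{p\to p}\ge\tfrac13\max\{1,\ \|H\|_{p\to p}-2\}\ge\tfrac19\|H\|_{p\to p}\ge\Gamma_p(n)/C_\Theta .$$
So there is a real nonzero $a\in\ell_p$ with $\|T_0[a]\|_p\le C_\Theta\|a\|_p/\Gamma_p(n)$. Take $\mathbb T(z)=T_0(z^P)$ and $f=Sa$, and apply Lemma 5.4. ∎

**Proof of Theorem 3.2.** (i) The construction is pulse compression, familiar from radar. It uses two published facts.

- For $N=2^d-1$ with $d\ge2$, there is an $N$-periodic sequence $a$ with values $\pm1$ whose discrete Fourier transform satisfies $\hat a(0)=1$ and $|\hat a(l)|=\sqrt{N+1}$ for $l\ne0$. This is a maximal-length sequence, up to sign [20].
- Any $N$ unimodular values at $N$ distinct points of the circle can be interpolated by a Blaschke product of degree at most $N-1$ [21].

If $n<6P$, take $B=1$ and $f=S1$. Otherwise take the largest $N=2^d-1$ with $2NP\le n$, so that $N\ge n/(6P)$.

Choose a Blaschke product in $z^{-1}$ that equals $\overline{\hat a(l)}/|\hat a(l)|$ at $z=e^{2\pi jl/N}$ for $0<l<N/2$, and equals 1 at the other $N$th roots of unity. Multiply it by its copy with conjugated coefficients. The result is a real stable all-pass filter $B_0$ of order less than $2N$, and $B_0(e^{2\pi jl/N})\,\hat a(l)=|\hat a(l)|$ for all $l$. Therefore
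$$B_0[a]=\sqrt{N+1}\;1_{N\mathbb Z}-\frac{\sqrt{N+1}-1}{N}.$$
Over one period, this signal has $J_p\le3N^{1/2-1/p}$.

Put $B(z)=B_0(z^P)$ and $f=Sa$. Lemma 5.4 gives $1\le|f(k)|\le\|g\|_1$ and $B[f]=S(B_0[a])$. By Young's inequality on each residue class modulo $P$, the signal $B[f]$ has $J_p\le3\|g\|_1N^{1/2-1/p}$ over its period $NP\le n$. On any longer window, $J_p$ is at most twice as large.

(ii) By shifting, assume $W=\{1,\dots,\mathcal T\}$, and write $d=\mathcal T$. Fix an integer $\kappa\ge\max\{3,2\pi/\beta\}$ and put $Q=\kappa d$. For $0\le i\le2d$, define
$$\Lambda_i(k)=\prod_{0\le l\le2d,\ l\ne i}\sin\frac{\pi(k-l)}Q .$$
Each $\Lambda_i$ is $Q$-periodic, is bounded by one, and has its frequencies in $[-\beta,\beta]$. At an integer $k$ where no factor vanishes, each distance from $k$ to a node $l$, taken modulo $Q$, occurs at most twice. At such $k$,
$$|\Lambda_i(k)|\ge(2/Q)^{2d}(d!)^2\ge\big(2/(e\kappa)\big)^{2d}. \tag{13}$$
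Define
$$f_1(k)=\cos(\theta_0k)\Big(\sum_{i=0}^{2d-1}\frac{(-1/2)^i\,\Lambda_i(k)}{\cos(\theta_0i)\,\Lambda_i(i)}+A\,\Lambda_{2d}(k)\Big).$$
This signal is periodic and lies in $\mathcal F(\bar\Theta)$. It equals $(-1/2)^k$ for $0\le k<2d$, so $\mathbb T[f_1]=0$ on $W$.

If $k$ is congruent modulo $Q$ to one of $0,\dots,2d-1$, the bracket has modulus at least $4^{-d}$. By (13), the sum inside the bracket is bounded by $C_\Theta^d$. Again by (13), some $A\le C_\Theta^d$, with a larger constant, makes the bracket at least one in modulus at all other $k$. Then $f=4^df_1/\min_k|\cos\theta_0k|$ has the required properties. ∎

## 6. An Explicit Example

With two faults and the full frequency range, the loss can be computed exactly from the Golay–Rudin–Shapiro recursion. Let $N=2^d$ and
$$\mathbb T(z)=\prod_{i=0}^{d-1}\left(\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\begin{bmatrix}1&0\\0&z^{-2^i}\end{bmatrix}\right).$$
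This filter has order $N-1$ and is unitary on the circle, so $\eta_2=1$.

Each delay from $0$ to $N-1$ has a unique binary expansion. Hence each of the $N$ coefficients of the first row of $\mathbb T$ is $\pm N^{-1/2}$ times a coordinate vector. Let $\rho=\sqrt N\,e_1\,1_{N\mathbb Z}$ and $f=\mathbb T^\sim[\rho]$. Then $|f(k)|=1$ for every $k$, while $\mathbb T[f]=\rho$. On any window whose length is a multiple of $N$,
$$J_p(\mathbb T[f])=N^{1/2-1/p}.$$

| Order | $\mathcal H_-$ index | Fault magnitude | $J_2$ | $J_1$ |
|---|---|---|---|---|
| 3 | 1 | 1 | 1 | 1/2 |
| 15 | 1 | 1 | 1 | 1/4 |
| 63 | 1 | 1 | 1 | 1/8 |

## 7. Conclusions

For bounded persistent faults and long enough windows, the finite-frequency $\mathcal H_-$ index controls the mean magnitude of the residual up to a factor of order $\sqrt n$, and this factor is sharp. Root mean square evaluation avoids it. For general faults measured in $\ell_p$, the sharp loss is $\Gamma_p(n)$, which is also the order of the worst ratio between the $\ell_p$ gain and the $\mathcal H_\infty$ norm.

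The constants produced by the proofs are far from optimal. Their best values, and the precise dependence of the window constant $\tau_0$ on the filter, are not determined here.

## References

[1] J. Dong, K. Pan, S. Pequito, P. Mohajerin Esfahani, Robust multivariate detection and estimation with fault frequency content information, arXiv:2310.04922.

[2] M. Hou, R. J. Patton, An LMI approach to $H_-/H_\infty$ fault detection observers, UKACC International Conference on Control, 1996.

[3] J. Liu, J. L. Wang, G.-H. Yang, An LMI approach to minimum sensitivity analysis with application to fault detection, Automatica 41 (2005).

[4] H. Wang, G.-H. Yang, A finite frequency domain approach to fault detection for linear discrete-time systems, Int. J. Control 81 (2008).

[5] S. X. Ding, Model-Based Fault Diagnosis Techniques, Springer, 2008.

[6] Fundamental limitations of sensitivity metrics for anomaly impact analysis in LTI systems, arXiv:2509.11194.

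[7] A. Penacho Riveiros, M. Barreau, N. Bastianello, Detectability analysis in linear Gaussian systems using finite memory detectors, arXiv:2612.03600.

[8] S. Boyd, J. Doyle, Comparison of peak and RMS gains for discrete-time systems, Systems Control Lett. 9 (1987).

[9] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, BIT 31 (1991).

[10] R. Coifman, J. L. Rubio de Francia, S. Semmes, Multiplicateurs de Fourier de $L^p(\mathbb R)$ et estimations quadratiques, C. R. Acad. Sci. Paris 306 (1988).

[11] F. Nazarov, R. Oberlin, C. Thiele, A Calderón–Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain, Math. Res. Lett. 17 (2010).

[12] O. Bakas, V. Ciccone, F. Di Plinio, M. Fraccaroli, I. Parissis, M. Vitturi, Singular multipliers on multiscale Zygmund sets, arXiv:2406.17521.

[13] C. Fefferman, E. M. Stein, Some maximal inequalities, Amer. J. Math. 93 (1971).

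[14] C. Pérez, Weighted norm inequalities for singular integral operators, J. London Math. Soc. 49 (1994).

[15] D. Beltran, A Fefferman–Stein inequality for the Carleson operator, arXiv:1410.6085.

[16] T. Tao, J. Wright, Endpoint multiplier theorems of Marcinkiewicz type, Rev. Mat. Iberoamericana 17 (2001).

[17] P. Borwein, T. Erdélyi, Nikolskii-type inequalities for shift invariant function spaces, Proc. Amer. Math. Soc. 134 (2006).

[18] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh, A universal sampling method for reconstructing signals with simple Fourier transforms, STOC, 2019.

[19] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959).

[20] S. W. Golomb, G. Gong, Signal Design for Good Correlation, Cambridge University Press, 2005.

[21] W. B. Jones, S. Ruscheweyh, Blaschke product interpolation and its application to the design of digital filters, Constr. Approx. 3 (1987).
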